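\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,graphicx,times}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Minimax Estimation of the Optimal Value of Linear Contextual Bandits\\ via Polynomial Approximations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The value of the best policy in a linear contextual bandit can be estimated from far fewer rewards than are needed to find a good policy. For $K$ actions with sub-Gaussian features in $\R^d$, Lee, Kong, Pacchiano, Muthukumar and Brunskill (2023) reached accuracy $\epsilon$ with a number of rewards that is proportional to $\sqrt d$, but exponential in $1/\epsilon$ and in $K$. They conjectured that the exponential dependence on $1/\epsilon$ cannot be removed.

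We disprove this conjecture. Our estimator uses $O(K\log^3K\cdot\sqrt d/\epsilon^2)$ rewards, which for each fixed $K$ is the minimax sample complexity up to a constant factor. The context distribution may be known exactly, through its low-order moments as in their setting, or only through $O(d\log K/\epsilon^2)$ unlabeled contexts.

The estimator follows the polynomial of inner product approximation method from locally private learning. We combine this method with a variance bound that does not involve the coefficients of the polynomial, and with a new smooth approximation of the maximum of $K$ numbers.
\end{abstract}

\section{Introduction}

Personalizing a treatment, a lesson or a recommendation requires experiments on people, and these are expensive. Before running a large one, it is useful to know how well the best personalized policy would do. If the answer is disappointing, the features or the actions can be redesigned first. Estimates of this kind are also used for model selection \citep{foster}.

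The direct approach is to learn a good policy and then evaluate it. With $d$ features, this takes a number of rewards that is linear in $d$. However, the optimal value is a single number, and it can sometimes be estimated from about $\sqrt d$ rewards. This paper determines how the cost of doing so depends on the accuracy when the features are not Gaussian.

\paragraph{Problem Setting} There are $K\ge2$ actions. A context is a matrix $\Phi\in\R^{K\times d}$ whose rows $\phi_1,\dots,\phi_K$ are the feature vectors of the actions. In each round the learner sees a fresh context drawn from a distribution $\cP$, chooses an action $a$, and receives the reward $Y=\ip{\phi_a}{\theta}+\xi_a$. Here $\theta\in\R^d$ is unknown and $\xi_a$ is noise with an unknown distribution. Contexts and noise are i.i.d.\ across rounds. Write
\[
V_\cP(w)=\E_{\Phi\sim\cP}\max_{a\in[K]}\ip{\phi_a}{w}.
\]
The \emph{optimal value} is $V^*=V_\cP(\theta)$. The \emph{sample complexity} is the smallest number $n$ of rounds after which some algorithm, on every instance, outputs $\hat V$ such that $|\hat V-V^*|\le\epsilon$ with probability at least $2/3$. As in earlier work, the learner has side information about $\cP$, since contexts without rewards are usually plentiful.

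\citet*{kvb} introduced this problem. For Gaussian contexts with known covariance, and a separate parameter vector for each action, they showed that the sample complexity is $\tilde\Theta(K\sqrt d/\epsilon^2)$. Their algorithm relies on the fact that a Gaussian vector of mean rewards is determined by its first two moments.

\citet{lee} went beyond the Gaussian case, and proved the following.

\begin{theorem}[\citealp{lee}]\label{thm:lee}
Suppose that the features are centered, sub-Gaussian and well conditioned, with fourth moments controlled by their second moments. Suppose that the noise is sub-Gaussian and independent of the context, and that all mean rewards lie in $[-1,1]$. There is a constant $C_K$, depending only on $K$, such that given the moments of $\cP$ up to degree $2C_K/\epsilon$, one can estimate $V^*$ within $\epsilon$ with probability $1-\delta$ from
\[
O\Big(\Big(\frac{C_K}{K\epsilon}\Big)^K2^{C_K/\epsilon}\cdot\frac{K\sqrt d}{\epsilon^5}\cdot\log\frac{C_K}{\epsilon\delta}\Big)\quad\text{rounds.}
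\]
\end{theorem}

This improves on the $\tilde O(d/\epsilon^2)$ cost of learning $\theta$ only if $\epsilon$ is at least of order $1/\log d$. The factor $2^{C_K/\epsilon}$ is the size of the coefficients of a polynomial that approximates the maximum, and coefficients of exponential size are unavoidable. \citet[Section~3.2]{lee} conjectured that the exponential dependence on $1/\epsilon$ cannot be removed by any other approach either. They suggested that this could be proved by matching moments, and left it as an important open question.

\paragraph{Our Contributions} We address the question behind this conjecture:

\begin{quote}\em
For general sub-Gaussian contexts, can the optimal value be estimated from $\sqrt d\cdot\mathrm{poly}(K,1/\epsilon)$ rewards? If so, what is the right power of $1/\epsilon$?
\end{quote}

We show that
\[
n=O\big(K\log^3K\cdot\sqrt d/\epsilon^2\big)
\]
rewards suffice, so the conjecture is false. A standard lower bound (Theorem~\ref{thm:lower}) then shows that the sample complexity is $\Theta(\sqrt d/\epsilon^2)$ for each fixed $K$, with no logarithmic gap. The features of different actions may depend on each other arbitrarily.

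We first treat a known $\cP$ (Theorem~\ref{thm:main}). The starting point is the method that \citet*{wsx} developed for the hinge loss under noninteractive local privacy. One smooths a function of inner products, replaces it by a polynomial, and gives each factor of each monomial its own independent noisy copy of the hidden vector. For them the hidden vector is a user's record. For us it is $\theta$, and each round of the bandit supplies one copy.

Two new steps remove the exponential cost. First, we expand the error around the true mean rewards rather than monomial by monomial. The resulting bound involves only the derivatives of the smoothed function at real points, and the inner products between the features of two \emph{independent} contexts. These inner products have order $\sqrt d$. Second, we construct an $\epsilon$-approximation of the maximum whose $j$-th derivative has entrywise $\ell_1$ norm at most $\epsilon\cdot O(\sqrt K\log K/\epsilon)^j$, for all $j$ at once.

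We then obtain the same sample complexity from weaker side information (Theorem~\ref{thm:side}). With bounded mean rewards, moments up to degree $O(\sqrt K\log K/\epsilon)$ are enough, which is the setting of Theorem~\ref{thm:lee}. Alternatively, $O(d\log K/\epsilon^2)$ unlabeled contexts are enough, even if the covariance is unknown.

\section{Related Work}

Estimation from $\sqrt d$ samples was first understood for the signal strength in linear regression \citep{dicker,vg}. \citet{kv} extended these results to unknown covariance and to logistic models with Gaussian covariates. In these problems, as in that of \citet{kvb}, the target is determined by quadratic forms in the parameter. For non-Gaussian contexts, $V^*$ is not.

Unbiased estimation of a polynomial approximation is a classical approach to nonsmooth functionals \citep{lns,cl}. Those papers study sums or integrals of a univariate function under Gaussian noise. \citet{zl} use Fourier truncation for smooth functionals of a Gaussian mean. In learning, products of independent noisy copies were used by \citet{css}, and under local privacy by \citet{zmw} and \citet{wsx}.

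\begin{table}[ht]
\centering
\resizebox{\textwidth}{!}{
\begin{tabular}{|c|c|c|}
\hline
Method & Number of rewards & Assumption on the contexts\\\hline
Learning $\theta$ & $\tilde O(d/\epsilon^2)$ & Sub-Gaussian\\\hline
\citet{kvb} & $\tilde\Theta(K\sqrt d/\epsilon^2)$ & Gaussian, one parameter vector per action\\\hline
\citet{lee} & $\tilde O\big((C_K/(K\epsilon))^K\,2^{C_K/\epsilon}K\sqrt d/\epsilon^5\big)$ & Sub-Gaussian, bounded mean rewards\\\hline
\textbf{This paper} & $O(K\log^3K\cdot\sqrt d/\epsilon^2)$ & Sub-Gaussian\\\hline
\end{tabular}}
\caption{Rewards needed to estimate $V^*$ within $\epsilon$. In the second row $d$ is the dimension per action, so its dependence on $K$ is not directly comparable with the other rows.}
\end{table}

The closest work is that of \citet{lee}. Their estimator also averages products of independent copies of $\theta$. It estimates each monomial separately and adds up the errors, which loses the cancellation between monomials. Our analysis keeps this cancellation. They also give an efficient algorithm under an extra condition on the differences between features. For non-Gaussian contexts it estimates only an upper bound on $V^*$, which can be too large by a factor of order $\sqrt{\log K}$.

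Our proofs use three further known ideas: the orthogonal decomposition of \citet{hoeffding}, smoothing by a kernel of Jackson type, and the approximation of the OR of $K$ bits by a Chebyshev polynomial of degree $O(\sqrt K)$ \citep{ns}.

\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm and the operator norm. A context distribution is \emph{$\tau$-sub-Gaussian} if $\E\exp(\ip{\phi_a}{v}^2/\tau^2)\le2$ for every action $a$ and unit vector $v$. This implies $\E\ip{\phi_a}{v}^2\le\tau^2$ and $\E\ip{\phi_a}{v}^4\le2\tau^4$.

\medskip\noindent\textbf{Assumption 1} The distribution $\cP$ is $\tau$-sub-Gaussian, and $\Sigma=\frac1K\sum_a\E\phi_a\phi_a^\top\succeq\rho I$. Moreover $\|\theta\|\le R$, $\E[\xi_a\mid\Phi]=0$ and $\E[\xi_a^2\mid\Phi]\le\sigma^2$.

\medskip
We treat $\tau,\rho,R,\sigma$ as known positive constants. The hypotheses of Theorem~\ref{thm:lee} imply Assumption 1 with $R=\rho^{-1/2}$, since they give $\theta^\top\Sigma\theta\le1$. Throughout, $L=\log_2(2K^2)$.

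\paragraph{Sub-Gaussian contexts} The next lemma is the only source of the factor $\sqrt d$.

\begin{lemma}\label{lem:tails}
Let $\Phi,\Phi'$ be independent draws from a $\tau$-sub-Gaussian distribution. If $\|w\|\le R$ and $\Gamma$ is a matrix with $\|\Gamma\|\le\nu^2$, then
\[
\E\exp\Big(\frac{\|\Phi w\|_\infty^2}{L\tau^2R^2}\Big)\le2
\qquad\text{and}\qquad
\E\exp\Big(\frac{\max_{a,b}|\phi_a^\top\Gamma\phi'_b|}{L\tau^2\nu^2\sqrt d}\Big)\le2 .
\]
\end{lemma}

\begin{proof}
If at most $K^2$ variables $X_i$ satisfy $\E e^{X_i}\le2$, then Jensen's inequality gives $\E e^{\max_iX_i/L}\le(2K^2)^{1/L}=2$. This proves the first bound and reduces the second to a single pair $(a,b)$. Let $v$ be a unit vector in the direction of $\Gamma\phi'_b$. It is independent of $\phi_a$, and
\[
\frac{|\phi_a^\top\Gamma\phi'_b|}{\tau^2\nu^2\sqrt d}
\le\frac{|\ip{\phi_a}{v}|}{\tau}\cdot\frac{\|\phi_b'\|}{\tau\sqrt d}
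\le\frac12\cdot\frac{\ip{\phi_a}{v}^2}{\tau^2}+\frac1{2d}\sum_{i=1}^d\frac{\ip{\phi'_b}{e_i}^2}{\tau^2}.
\]
The right side is a convex combination of variables whose exponentials have mean at most $2$. By convexity, its exponential also has mean at most $2$.
\end{proof}

Section~\ref{sec:side} uses two standard facts, namely Dudley's inequality \citep[Section~8.1]{v18} and covariance estimation \citep[Remark~5.40]{v12}. Here $\|X\|_{\psi_2}=\inf\{s>0:\E e^{X^2/s^2}\le2\}$.

\begin{lemma}\label{lem:standard}
There is an absolute constant $C$ with the following properties.
\begin{enumerate}
\item If $(X_w)_{w\in\R^d}$ is a centered continuous process with $X_0=0$ and $\|X_w-X_{w'}\|_{\psi_2}\le s\|w-w'\|$, then $\E\sup_{\|w\|\le r}|X_w|\le Csr\sqrt d$.
\item For $N\ge d$ independent copies of a $\tau$-sub-Gaussian vector in $\R^d$, the empirical second moment matrix has expected error at most $C\tau^2\sqrt{d/N}$ in operator norm.
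\end{enumerate}
\end{lemma}

\paragraph{Polynomials and approximation} For a smooth function $F$ on $\R^K$, let $\nabla^jF(v)$ be the array of its $K^j$ partial derivatives of order $j$, and let $\|\nabla^jF(v)\|_1$ be the sum of their absolute values. We write $\nabla^jF(v)[z_1,\dots,z_j]$ for the associated multilinear form, and $\partial_z$ for the derivative along a fixed vector $z$.

\begin{definition}
For an entire function $F$ of one or several variables, a real point $v$ and a radius $r\ge0$, let
\[
\|F\|_{v,r}=\sum_{j\ge0}\frac{r^j}{j!}\,\|\nabla^jF(v)\|_1 .
\]
\end{definition}

This is the sum of the absolute Taylor coefficients of $z\mapsto F(v+rz)$. Hence it satisfies the triangle inequality and $\|FG\|_{v,r}\le\|F\|_{v,r}\|G\|_{v,r}$, and it bounds $|F|$ on the complex polydisc of radius $r$ around $v$. In one variable, Cauchy's estimates give
\begin{equation}\label{eq:cauchy}
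\|F\|_{v,r}\le2\max_{z\in\mathbb C,\ |z|\le2r}|F(v+z)| .
\end{equation}

\begin{lemma}[Markov and Bernstein; see {\citealp[Chapter~4]{dl}}]\label{lem:classical}
Let $h$ be a polynomial of degree at most $m$ with $|h|\le1$ on $[-1,1]$. Then $|h'|\le m^2$ on $[-1,1]$. Also, $|h(z)|\le\varrho^m$ for every $z\in\mathbb C$, where $\varrho\ge1$ is defined by $\varrho+1/\varrho=|z-1|+|z+1|$.
\end{lemma}

\section{Main Results}

We begin with a known context distribution, then weaken the side information, and finally show that the rate is optimal in $d$ and $\epsilon$.

\subsection{Sample Complexity for a Known Context Distribution}

The first step is to smooth the maximum. The usual softmax is not suitable, because its $j$-th derivative grows like $j!$, while our variance bound needs geometric growth.

\begin{lemma}\label{lem:smooth}
There is an absolute constant $C_0$ such that the following holds for all $K\ge2$ and $\gamma>0$. With $B=C_0\sqrt K\log K/\gamma$, there is a smooth function $g:\R^K\to\R$ such that, for all $u\in\R^K$,
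\begin{enumerate}
\item $|g(u)-\max_au_a|\le\gamma$;
\item $\|\nabla^jg(u)\|_1\le\gamma B^j$ for every $j\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\mu(v)=\max_av_a$. We construct an entire function that approximates the indicator of $\{\mu(v)<0\}$, and then integrate it over thresholds. Set
\[
m=\lceil32\sqrt K\rceil,\qquad p=1+\lceil\log_4(2m)\rceil,\qquad b=96pm,\qquad\beta=96b .
\]
Then $p\ge2$ and $\beta=O(\sqrt K\log K)$.

\emph{Step 1: a smooth step function.} Let $\kappa(t)=c\,(\sin(4t)/(4t))^{2p}$, where $c$ makes $\kappa$ a probability density. Let $\eta(v)=\int_{-\infty}^v\kappa$. The function $\eta$ extends to an entire function, takes values in $[0,1]$ on $\R$, and is at least $1/2$ on $[0,\infty)$.

The Fourier transform of $\kappa$ is bounded by $1$ and supported in $[-8p,8p]$. Fourier inversion gives $|\eta^{(i)}|=|\kappa^{(i-1)}|\le(8p)^i/(\pi i)$ on $\R$ for $i\ge1$. In particular $c=\kappa(0)\le3p$, and
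\begin{equation}\label{eq:eta1}
\|\eta-\eta(v)\|_{v,r}\le D:=e^{8pr}-1\qquad\text{for all }v\in\R .
\end{equation}
We claim also that
\begin{equation}\label{eq:eta2}
\|\eta\|_{v,r}\le4^{1-p}\,v^{-2}\,e^{16pr}\qquad\text{for all }v\le-1 .
\end{equation}
For complex $|z|\le|v|/2$ and real $t\le v$, we have $|\kappa(t+z)|\le3p\,e^{8p|z|}(2|t|)^{-2p}$. Therefore
\[
|\eta(v+z)|=\Big|\int_{-\infty}^v\kappa(t+z)\,dt\Big|\le\frac{3p}{2p-1}\,4^{-p}|v|^{1-2p}e^{8p|z|}\le2\cdot4^{-p}v^{-2}e^{8p|z|}.
\]
If $r\le|v|/4$, this and \eqref{eq:cauchy} give \eqref{eq:eta2}. If $r>|v|/4$, then \eqref{eq:eta1} gives $\|\eta\|_{v,r}\le e^{8pr}\le e^{16pr}e^{-2p|v|}$, and $e^{-2p|v|}\le(e|v|)^{-2p}\le4^{-p}v^{-2}$.

\emph{Step 2: composition with a polynomial.} For $v\in\R^K$, let $x(v)=1-\frac1K\sum_a\eta(v_a)^2\in[0,1]$. We claim that every $h$ as in Lemma~\ref{lem:classical} satisfies
\begin{equation}\label{eq:comp}
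\|h\circ x\|_{v,r}\le2e^{br}.
\end{equation}
We may assume $r>0$. Let $s=\sqrt{1-x(v)}$. By \eqref{eq:eta1} and the Cauchy--Schwarz inequality,
\[
\|x-x(v)\|_{v,r}\le\frac1K\sum_a\big(2\eta(v_a)D+D^2\big)\le2sD+D^2 .
\]
Expanding $h$ around $x(v)$ and using \eqref{eq:cauchy}, we obtain
\[
\|h\circ x\|_{v,r}\le\|h\|_{x(v),\,2sD+D^2}\le2\max_{|\zeta|\le4sD+2D^2}|h(x(v)+\zeta)| .
\]
For such $\zeta$ and any real $y\ge s^2$, we have
\[
|y+\zeta|-y-\operatorname{Re}\zeta\le18D^2 .
\]
Indeed, if $s\ge D$, then $|\zeta|\le6sD$, and the left side is at most $|\zeta|^2/(2y)$ because $|y+\zeta|\le(y^2+|y+\zeta|^2)/(2y)$. If $s<D$, the left side is at most $2|\zeta|\le12D^2$.

Apply this inequality to the pairs $(1-x(v),-\zeta)$ and $(1+x(v),\zeta)$, and add. The point $z=x(v)+\zeta$ then satisfies $|z-1|+|z+1|\le2+36D^2$. Its parameter $\varrho$ in Lemma~\ref{lem:classical} obeys $\sqrt\varrho-1/\sqrt\varrho\le6D$, so $\sqrt\varrho\le1+6D\le(1+D)^6=e^{48pr}$. Thus $|h(z)|\le e^{96pmr}$, which proves \eqref{eq:comp}.

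\emph{Step 3: detecting a nonnegative coordinate.} Let $q$ be the normalized Chebyshev polynomial of the second kind, defined by $q(\cos t)=\sin(mt)/(m\sin t)$. It has degree $m-1$, it is bounded by $1$ on $[-1,1]$, and $q(1)=1$. Let $A=q\circ x$. We show that
\begin{align}
\|A\|_{v,r}&\le e^{\beta r}&&\text{for all }v,\label{eq:a}\\
\|A\|_{v,r}&\le\tfrac1{16}e^{\beta r}&&\text{if }\mu(v)\ge0,\label{eq:b}\\
\|A-1\|_{v,r}&\le\mu(v)^{-4}e^{\beta r}&&\text{if }\mu(v)\le-1.\label{eq:c}
\end{align}
Taking $r=j/b$ in \eqref{eq:comp} gives $\|\nabla^jA(v)\|_1\le2\,j!\,(eb/j)^j\le(6b)^j$ for $j\ge1$. Hence
\[
\|A\|_{v,r}\le|A(v)|+e^{6br}-1\le|A(v)|+\tfrac1{16}(e^{\beta r}-1).
\]
Since $|A(v)|\le1$, this proves \eqref{eq:a}. If $\mu(v)\ge0$, then $1-x(v)^2\ge1-x(v)\ge1/(4K)$. So $|A(v)|\le2\sqrt K/m\le1/16$, which proves \eqref{eq:b}.

For \eqref{eq:c}, write $1-q(y)=(1-y)\tilde q(y)$. By Lemma~\ref{lem:classical}, the polynomial $\tilde q$ is bounded by $m^2$ on $[-1,1]$. If $\mu(v)\le-1$, then \eqref{eq:eta2} and \eqref{eq:comp} give
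\[
\|A-1\|_{v,r}\le\|1-x\|_{v,r}\,\|\tilde q\circ x\|_{v,r}\le16^{1-p}\mu(v)^{-4}e^{32pr}\cdot2m^2e^{br}.
\]
This implies \eqref{eq:c}, because $4^{p-1}\ge2m$ and $b+32p\le\beta$.

\emph{Step 4: combining scales.} The error $1/16$ in \eqref{eq:b} is not integrable over thresholds, so we multiply rescaled copies of $A$. Let $\mathbf 1$ be the all-ones vector, and put
\[
A_i(v)=A(2^{-i}v-2^i\mathbf 1),\qquad Q=\prod_{i\ge0}A_i .
\]
Fix $v$ and write $\mu=\mu(v)$. The bounds \eqref{eq:a}--\eqref{eq:c} apply to $A_i$ with $r$ replaced by $2^{-i}r$ and $\mu$ replaced by $2^{-i}\mu-2^i$. By \eqref{eq:c}, $\sum_i\|A_i-1\|_{v,r}$ is finite for every $r$. So the product converges in each of these norms, to an entire function that is real on $\R^K$.

If $\mu\ge0$, then \eqref{eq:b} applies to every $i$ with $4^i\le\mu$. For $\mu\ge1$ there are at least $\log_4\mu$ such indices. If $\mu<0$, then \eqref{eq:c} applies to every $i$, and we use the identity $Q-1=\sum_i(A_i-1)\prod_{l<i}A_l$. Since $\sum_i2^{-i}=2$, the two cases give
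\begin{equation}\label{eq:Q}
\big\|Q-\mathbb I[\mu<0]\big\|_{v,r}\le\omega(\mu)\,e^{2\beta r},\qquad
\omega(\mu)=\begin{cases}\min\{1,\mu^{-2}\},&\mu\ge0,\\ \sum_{i\ge0}(2^{-i}|\mu|+2^i)^{-4},&\mu<0.\end{cases}
\end{equation}
Here the indicator is a constant determined by the base point $v$. Note that $\int_\R\omega=2+\frac13\sum_i4^{-i}<3$.

\emph{Step 5: integrating over thresholds.} Define
\[
g_1(u)=\int_\R\big(\mathbb I[t>0]-Q(u-t\mathbf 1)\big)\,dt .
\]
For real $u$ we have $\mu(u)=\int_\R(\mathbb I[t>0]-\mathbb I[t>\mu(u)])\,dt$. Hence, for complex $z$,
\[
g_1(u+z)-\mu(u)=\int_\R\big(\mathbb I[\mu(u-t\mathbf 1)<0]-Q(u-t\mathbf 1+z)\big)\,dt .
\]
By \eqref{eq:Q}, the Taylor series in $z$ of the integrand can be integrated term by term. So $g_1$ is well defined and entire, and $\|g_1-\mu(u)\|_{u,r}\le3e^{2\beta r}$. Taking $r=0$ gives $|g_1(u)-\mu(u)|\le3$. Taking $r=j/(2\beta)$ gives $\|\nabla^jg_1(u)\|_1\le3(2e\beta)^j$. The function $g(u)=\frac\gamma3\,g_1(3u/\gamma)$ therefore has both properties for any $B\ge6e\beta/\gamma$.
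\end{proof}

Next we replace $g$ by its Jensen polynomial of degree $n$,
\[
P_n(u)=\big[(1+\tfrac1n\partial_u)^ng\big](0)=\sum_{j=0}^n\binom nj\frac1{n^j}\nabla^jg(0)[u,\dots,u].
\]
At $u=\Phi\theta$, this is a polynomial in the inner products $\ip{\phi_a}{\theta}$. Suppose that $Z_1,\dots,Z_n$ are independent vectors with mean $\theta$. Putting $Z_i$ in the $i$-th factor gives an unbiased estimator of $\E P_n(\Phi\theta)$:
\begin{equation}\label{eq:est}
\hat V=\E_{\Phi\sim\cP}\Big[\prod_{i=1}^n\big(1+\tfrac1n\partial_{\Phi Z_i}\big)g\Big](0)
=\sum_{S\subseteq[n]}\frac1{n^{|S|}}\,\E_{\Phi\sim\cP}\,\nabla^{|S|}g(0)\big[(\Phi Z_i)_{i\in S}\big].
\end{equation}
The expectation is over a fresh context, with the $Z_i$ held fixed. Algorithm~\ref{alg:1} obtains the copies by playing uniformly random actions.

\begin{algorithm}[h]
\caption{Optimal Value, Known Contexts}\label{alg:1}
\begin{algorithmic}[1]
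\STATE \textbf{Input:} distribution $\cP$, matrix $\Sigma$, number of rounds $n$, and the function $g$ of Lemma~\ref{lem:smooth} with parameter $\gamma$.
\FOR{$i=1,\dots,n$}
\STATE Observe a context and play a uniformly random action.
\STATE Set $Z_i=Y_i\,\Sigma^{-1}x_i$, where $x_i$ is the feature vector of that action and $Y_i$ is its reward.
\ENDFOR
\STATE \textbf{Return} $\hat V$ from \eqref{eq:est}.
\end{algorithmic}
\end{algorithm}

The next lemma lets us avoid the coefficients of $P_n$. It says that the operator $1+\frac1n\partial$ acts almost like a shift by $1/n$.

\begin{lemma}\label{lem:shift}
Let $f$ be a smooth function from $\R$ to a finite-dimensional normed space, with $\sup_t\|f^{(i)}(t)\|\le\alpha\lambda^i$ for all $i\ge1$. Then, for $0\le k\le n$,
\[
\big\|\big[(1+\tfrac1n\partial)^kf\big](0)-f(k/n)\big\|\le\alpha\big(e^{\lambda^2/(2n)}-1\big).
\]
\end{lemma}

\begin{proof}
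Let $Tf(t)=f(t+1/n)$ and $Jf(t)=\int_0^{1/n}(1/n-s)f(t+s)\,ds$. Taylor's formula says that $1+\frac1n\partial=T-J\partial^2$. The operators $T$, $J$ and $\partial$ commute. In the supremum norm, $T$ has norm $1$ and $J$ has norm $1/(2n^2)$. Expand $(T-J\partial^2)^k$ by the binomial theorem. The first term gives $f(k/n)$, and the others have total norm at most
\[
\sum_{i=1}^k\binom ki\frac{\alpha\lambda^{2i}}{(2n^2)^i}\le\alpha\big(e^{k\lambda^2/(2n^2)}-1\big).\qedhere
\]
\end{proof}

We can now bound the error. In the following theorem the copies need not have any relation to $\cP$, which will matter in Section~\ref{sec:side}.

\begin{theorem}\label{thm:mse}
Let $\cP$ be $\tau$-sub-Gaussian, and let $g,\gamma,B$ be as in Lemma~\ref{lem:smooth}. Let $Z_1,\dots,Z_n$ be i.i.d.\ with mean $w$ and covariance $\Gamma$, where $\|w\|\le R$ and $\|\Gamma\|\le\nu^2$. If
\[
n\ge B^2L\tau^2\big(\nu^2\sqrt d+R^2\big),
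\]
then the estimator \eqref{eq:est} satisfies $\E\big(\hat V-V_\cP(w)\big)^2\le2\gamma^2$.
\end{theorem}

\begin{proof}
Let $\Phi,\Phi'\sim\cP$ be independent of each other and of the $Z_i$. Write
\[
u=\Phi w,\quad u'=\Phi'w,\quad U=\|u\|_\infty,\quad U'=\|u'\|_\infty,\quad M=\max_{a,b}|\phi_a^\top\Gamma\phi_b'| .
\]
Let $\Delta_i=Z_i-w$. The $i$-th factor in \eqref{eq:est} equals $(1+\frac1n\partial_u)+\frac1n\partial_{\Phi\Delta_i}$, and all these operators commute. Multiplying out gives $\hat V=\sum_{S\subseteq[n]}W_S$, where
\[
W_S=\frac1{n^{|S|}}\,\E_\Phi\,H_{|S|}(u)\big[(\Phi\Delta_i)_{i\in S}\big],
\qquad
H_j(u)=\big[(1+\tfrac1n\partial_u)^{n-j}\nabla^jg\big](0).
\]
Each $W_S$ is a multilinear form, with deterministic coefficients, in the independent centered vectors $(\Delta_i)_{i\in S}$. So $W_\emptyset$ is a constant, and $\E W_SW_{S'}=0$ for $S\ne S'$. It follows that
\begin{equation}\label{eq:split}
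\E\big(\hat V-V_\cP(w)\big)^2=\big(W_\emptyset-V_\cP(w)\big)^2+\sum_{S\ne\emptyset}\E W_S^2 .
\end{equation}

To bound $H_j$, let $f(t)=\nabla^jg(tu)$. For $i\ge1$ we have
\[
\|f^{(i)}(t)\|_1\le\|\nabla^{j+i}g(tu)\|_1\,U^i\le\gamma B^j(BU)^i .
\]
Apply Lemma~\ref{lem:shift} with $\alpha=\gamma B^j$, $\lambda=BU$ and $k=n-j$, and bound $f(k/n)$ by Lemma~\ref{lem:smooth}. This gives
\begin{equation}\label{eq:H}
\big|H_0(u)-\max_au_a\big|\le\gamma\,e^{B^2U^2/(2n)},\qquad
\|H_j(u)\|_1\le\gamma B^je^{B^2U^2/(2n)}\quad(j\ge1).
\end{equation}
Put $G=\exp\big(B^2(U^2+U'^2)/(2n)\big)$. The first bound in \eqref{eq:H} shows that $(W_\emptyset-V_\cP(w))^2\le\gamma^2\,\E G$.

Now let $|S|=j\ge1$. Write $W_S^2$ as an expectation over the pair $(\Phi,\Phi')$, and average over the $\Delta_i$ first. Since $\E_{\Delta_i}\ip{\phi_a}{\Delta_i}\ip{\phi'_b}{\Delta_i}=\phi_a^\top\Gamma\phi_b'$, we get
\[
\E W_S^2=\frac1{n^{2j}}\,\E_{\Phi,\Phi'}\sum_{\mathbf a,\mathbf b\in[K]^j}H_j(u)_{\mathbf a}\,H_j(u')_{\mathbf b}\prod_{l=1}^j\phi_{a_l}^\top\Gamma\phi'_{b_l}
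\le\gamma^2\,\E\Big[G\,\Big(\frac{B^2M}{n^2}\Big)^j\Big].
\]
There are $\binom nj$ sets of size $j$. So \eqref{eq:split} is at most
\[
\gamma^2\,\E\Big[G\Big(1+\frac{B^2M}{n^2}\Big)^n\Big]\le\gamma^2\,\E\exp\Big(\frac{B^2}n\Big(M+\frac{U^2+U'^2}2\Big)\Big).
\]
Let $c=\nu^2\sqrt d/(\nu^2\sqrt d+R^2)$. By the hypothesis on $n$, the last exponent is at most
\[
c\cdot\frac{M}{L\tau^2\nu^2\sqrt d}+\frac{1-c}2\cdot\frac{U^2}{L\tau^2R^2}+\frac{1-c}2\cdot\frac{U'^2}{L\tau^2R^2}.
\]
By convexity and Lemma~\ref{lem:tails}, its exponential has mean at most $2$.
\end{proof}

\begin{theorem}\label{thm:main}
Under Assumption 1, let $\nu^2=(2\tau^4R^2+\tau^2\sigma^2)/\rho^2$. For $\epsilon\in(0,1)$, run Algorithm~\ref{alg:1} with $\gamma=\epsilon/3$ and
\[
n=\big\lceil B^2L\tau^2(\nu^2\sqrt d+R^2)\big\rceil=O\Big(\frac{K\log^3K\cdot\sqrt d}{\epsilon^2}\Big).
\]
Then $|\hat V-V^*|\le\epsilon$ with probability at least $7/9$. The median of $O(\log(1/\delta))$ independent runs has this accuracy with probability at least $1-\delta$.
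\end{theorem}

\begin{proof}
The action is uniform and the noise is centered, so $\E[Y_ix_i]=\Sigma\theta$ and $\E Z_i=\theta$. For every $v\in\R^d$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:copy}
\E\,Y_i^2\ip{x_i}{v}^2\le\E\,\big(\ip{x_i}{\theta}^2+\sigma^2\big)\ip{x_i}{v}^2\le(2\tau^4R^2+\tau^2\sigma^2)\|v\|^2 .
\end{equation}
Since $\|\Sigma^{-1}\|\le1/\rho$, the covariance of $Z_i$ has norm at most $\nu^2$. Theorem~\ref{thm:mse} gives $\E(\hat V-V^*)^2\le2\epsilon^2/9$. The first claim follows from Markov's inequality, and the second from Hoeffding's inequality.
\end{proof}

\begin{remark}
The factor $\sqrt K$ in Lemma~\ref{lem:smooth} is necessary. For $\gamma=1/6$, a Taylor polynomial of $g$ of degree $O(B)$ approximates OR within $1/3$ on $\{0,1\}^K$, and this requires degree $\Omega(\sqrt K)$ \citep{ns}. This is a limit on the lemma, and not a lower bound for estimating $V^*$.
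\end{remark}

\subsection{Extension to Partly Known Context Distributions}\label{sec:side}

Formula \eqref{eq:est} uses moments of $\cP$ up to degree $n$. We now show that either of the following is enough.

\begin{description}
\item[(M) Moments.] The mean rewards satisfy $\|\Phi\theta\|_\infty\le1$ almost surely, and the learner knows the moments of degree at most $t$ of the vector $\Phi w$, for all $w$. This is the setting of Theorem~\ref{thm:lee}.
\item[(U) Unlabeled contexts.] The learner has $N$ independent contexts drawn from $\cP$, and knows neither $\cP$ nor $\Sigma$.
\end{description}

In case (U), one might try to put the empirical distribution into \eqref{eq:est}. Our bound does not cover this, because a few points of norm about $\sqrt d$ do not form an $O(1)$-sub-Gaussian distribution. Instead, we choose any sub-Gaussian distribution $\cP'$ that fits the side information, and estimate its value function.

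Let $\|F\|_*=\sup_{\|w\|\le2R}|F(w)|$. By Lemma~\ref{lem:tails}, the value function of a $\tau$-sub-Gaussian distribution is $\tau\sqrt L$-Lipschitz, and it vanishes at $0$. By the Arzel\`a--Ascoli theorem, there is a finite set $\mathcal N_\gamma$ of $\tau$-sub-Gaussian distributions whose value functions approximate all the others within $\gamma$ in $\|\cdot\|_*$.

\begin{algorithm}[h]
\caption{Optimal Value, Partly Known Contexts}\label{alg:2}
\begin{algorithmic}[1]
\STATE \textbf{Input:} side information of type (M) or (U), number of rounds $n$, parameter $\gamma$.
\STATE In case (M), let $\cP'$ be any $\tau$-sub-Gaussian distribution with the given moments. Let $\hat\Sigma=\Sigma$, which these moments determine.
\STATE In case (U), let $\hat\cP$ be the empirical distribution of the contexts. Let $\cP'\in\mathcal N_\gamma$ minimize $\|V_{\cP'}-V_{\hat\cP}\|_*$, and let $\hat\Sigma=\frac1K\sum_a\E_{\hat\cP}\,\phi_a\phi_a^\top$.
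\STATE \textbf{Return} the output of Algorithm~\ref{alg:1} on inputs $\cP',\hat\Sigma,n,\gamma$ (or $0$ if $\hat\Sigma$ is singular).
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:proxy}
Let Assumption 1 hold and let $\gamma\in(0,1)$. There are $t=O(\sqrt K\log K/\gamma)$ and $N=O(d\log K/\gamma^2)$ such that, in either case, the following holds with probability at least $0.9$. We have $\|\hat\Sigma^{-1}\|\le2/\rho$, and the vector $w=\hat\Sigma^{-1}\Sigma\theta$ satisfies
\[
\|w\|\le2R\qquad\text{and}\qquad|V_{\cP'}(w)-V^*|\le4\gamma .
\]
\end{lemma}

\begin{proof}
\emph{Case (M).} Here $w=\theta$, and $\cP'$ exists because $\cP$ is a candidate. Let $t$ be the least even integer that is at least $\max\{2eB,\log_2K\}$. Let $T$ be the Taylor polynomial of $g$ at $0$ of degree $t-1$. By Lemma~\ref{lem:smooth} and the bound $B^t/t!\le(eB/t)^t\le1/K$,
\[
\big|\max_au_a-T(u)\big|\le\gamma+\frac{\gamma B^t\|u\|_\infty^t}{t!}\le\gamma+\frac\gamma K\sum_au_a^t .
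\]
Take $u=\Phi\theta$. Both $T(u)$ and $\sum_au_a^t$ have the same expectation under $\cP'$ as under $\cP$, and the expectation of the latter is at most $K$. So $V_\cP(\theta)$ and $V_{\cP'}(\theta)$ are within $2\gamma$ of the same number.

\emph{Case (U).} For any $v,v'$, we have $|\max_a\ip{\phi_a}{v}-\max_a\ip{\phi_a}{v'}|\le\|\Phi(v-v')\|_\infty$. By Lemma~\ref{lem:tails}, this has $\psi_2$ norm at most $\tau\sqrt L\|v-v'\|$. After centering and averaging $N$ independent copies, the process $V_{\hat\cP}(v)-V_\cP(v)$ has increments of $\psi_2$ norm $O(\tau\sqrt{L/N})\,\|v-v'\|$. Apply the first part of Lemma~\ref{lem:standard} to this process, and the second part to each action. For $N\ge d$ we get
\[
\E\|V_{\hat\cP}-V_\cP\|_*=O\big(\tau R\sqrt{Ld/N}\big),\qquad
\E\|\hat\Sigma-\Sigma\|=O\big(\tau^2\sqrt{d/N}\big).
\]
By Markov's inequality, for a suitable $N=O(dL/\gamma^2)$, with probability at least $0.9$,
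\[
\|V_{\hat\cP}-V_\cP\|_*\le\gamma\qquad\text{and}\qquad
\|\hat\Sigma-\Sigma\|\le\frac\rho2\min\Big\{1,\frac{\gamma}{R\tau\sqrt L}\Big\}.
\]
On this event, some member of $\mathcal N_\gamma$ has a value function within $2\gamma$ of $V_{\hat\cP}$. Hence $\|V_{\cP'}-V_\cP\|_*\le3\gamma$. Also $\|\hat\Sigma^{-1}\|\le2/\rho$, and $w-\theta=\hat\Sigma^{-1}(\Sigma-\hat\Sigma)\theta$ has norm at most $\min\{R,\gamma/(\tau\sqrt L)\}$. So $\|w\|\le2R$ and $|V_\cP(w)-V^*|\le\gamma$, which completes the proof.
\end{proof}

\begin{theorem}\label{thm:side}
Let Assumption 1 hold and let $\epsilon\in(0,1)$. There are
\[
t=O\Big(\frac{\sqrt K\log K}{\epsilon}\Big),\qquad N=O\Big(\frac{d\log K}{\epsilon^2}\Big),\qquad n=O\Big(\frac{K\log^3K\cdot\sqrt d}{\epsilon^2}\Big)
\]
such that, in either case (M) or case (U), Algorithm~\ref{alg:2} with $\gamma=\epsilon/10$ uses $n$ rewards and satisfies $|\hat V-V^*|\le\epsilon$ with probability at least $4/5$.
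\end{theorem}

\begin{proof}
Condition on side information for which the conclusion of Lemma~\ref{lem:proxy} holds. The vectors $Z_i=Y_i\hat\Sigma^{-1}x_i$ are then i.i.d.\ with mean $w$. By \eqref{eq:copy}, their covariance has norm at most $4\nu^2$, with $\nu$ as in Theorem~\ref{thm:main}. Apply Theorem~\ref{thm:mse} to $\cP'$, with $2\nu$ and $2R$ in place of $\nu$ and $R$. It gives $\E(\hat V-V_{\cP'}(w))^2\le2\gamma^2$, so $|\hat V-V_{\cP'}(w)|\le6\gamma$ except with probability $1/18$. The total error is at most $10\gamma=\epsilon$, and the total failure probability is at most $1/10+1/18<1/5$.
\end{proof}

Case (M) disproves the conjecture of \citet{lee} under their own assumptions.

\begin{remark}
Some side information is necessary. For centered Gaussian features with $\phi_2=-\phi_1$, we have $(V^*)^2=\frac2\pi\theta^\top\Sigma\theta$. If $\Sigma$ is unknown and there are no extra contexts, the lower bound of \citet{kv} for estimating $\theta^\top\Sigma\theta$ forces an exponent of $d$ that tends to $1$ as $\epsilon\to0$.
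\end{remark}

\subsection{Optimality in the Dimension and the Accuracy}

The matching lower bound follows from the usual second moment argument for detecting a signal in regression \citep{itv}; see also \citet{kvb}. We claim no novelty for it, and include a proof so that both bounds refer to the same class of instances.

\begin{theorem}\label{thm:lower}
Let $K\ge2$, $d\ge1$ and $\epsilon\le1/6$. Under Assumption 1 with $\tau=2$ and $\rho=R=\sigma=1$, the sample complexity exceeds $\sqrt d/(192\epsilon^2)$, even for adaptive algorithms that know $\cP$. If $\epsilon\le1/(4\sqrt d)$, this remains true when all mean rewards lie in $[-1,1]$.
\end{theorem}

\begin{proof}
Let $\phi_1=x$ and $\phi_a=-x$ for $a\ge2$. We take $x$ standard Gaussian for the first claim, and uniform on $\{\pm1\}^d$ for the second. Both choices are $2$-sub-Gaussian with $\Sigma=I$. The noise will be Gaussian, so any algorithm can be simulated from $n$ i.i.d.\ pairs $(x,\,y=\ip{x}{\theta}+\xi)$.

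Let $h=4\epsilon$, and suppose that $n\le\sqrt d/(192\epsilon^2)$, that is, $nh^2\le\sqrt d/12$. Under the null hypothesis, $\theta=0$ and $\xi\sim N(0,1)$, so $V^*=0$. Under the alternative, $\theta$ is uniform on $\{\pm h/\sqrt d\}^d$. Then $\E_x\ip{x}{\theta}^2=h^2$ and $\E_x\ip{x}{\theta}^4\le3h^4$, so H\"older's inequality gives $V^*=\E_x|\ip{x}{\theta}|\ge h/\sqrt3>2\epsilon$. An estimator that succeeds with probability $2/3$ would thus force the total variation distance between the two laws of the data to be at least $1/3$. This distance is at most $\frac12\sqrt{\chi^2}$, so it suffices to show that $\chi^2\le0.3$.

Let $\ell_\theta$ be the likelihood ratio of one pair, and let $\theta'$ be an independent copy of $\theta$. Then $1+\chi^2=\E_{\theta,\theta'}(\E_0\,\ell_\theta\ell_{\theta'})^n$. Also $\ip{\theta}{\theta'}=h^2S/\sqrt d$, where $S$ is a normalized sum of $d$ random signs, so that $\E e^{\lambda S}\le e^{\lambda^2/2}$.

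For Gaussian $x$, let $\xi\sim N(0,1-h^2)$ under the alternative. Mehler's formula gives $\ell_\theta=\sum_kh^k\mathsf h_k(\ip{x}{\theta}/h)\,\mathsf h_k(y)$, where the $\mathsf h_k$ are the orthonormal Hermite polynomials. Since $h^2\le1/2$, it follows that
\[
\E_0\,\ell_\theta\ell_{\theta'}=\sum_{k\ge0}\ip{\theta}{\theta'}^k\le e^{2|\ip{\theta}{\theta'}|}.
\]
By Jensen's inequality, $1+\chi^2\le\E e^{|S|/6}\le(2\sqrt e)^{1/6}<1.3$.

For $x\in\{\pm1\}^d$, keep $\xi\sim N(0,1)$ under the alternative. Now $|\ip{x}{\theta}|\le h\sqrt d\le1$. Using $e^z\le1+z+z^2$ for $|z|\le1$, we get
\[
\E_0\,\ell_\theta\ell_{\theta'}=\E_x\,e^{\ip{x}{\theta}\ip{x}{\theta'}}\le\exp\big(\ip{\theta}{\theta'}+3h^4\big).
\]
Hence $1+\chi^2\le\exp\big(n^2h^4/(2d)+3nh^4\big)\le\exp(1/288+1/4)<1.3$.
\end{proof}

\section{Discussion}

For a fixed number of actions and sub-Gaussian contexts, estimating the optimal value takes $\Theta(\sqrt d/\epsilon^2)$ rewards, the same order as in the Gaussian case. The large coefficients of an approximating polynomial do not force a large variance: when all the independent copies enter symmetrically, the variance is governed by derivatives at real points.

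Two questions remain open. Our upper bound is nearly linear in $K$, while the lower bound does not grow with $K$, and we do not know whether a polylogarithmic dependence is possible. In addition, our results concern sample complexity only, as does Theorem~\ref{thm:lee}. We do not know how to evaluate \eqref{eq:est}, or to find $\cP'$, in time polynomial in $d$, $K$ and $1/\epsilon$.

\end{document}
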